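# Truncated Functional ANOVA: A Sharp Lower Bound on the Bias of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrere, Bousquet, Gamboa and Loubes construct a Riesz basis for the generalized functional ANOVA and estimate the components by least squares, truncated at an interaction order $K$. Because the basis is oblique, discarded interactions can leak into the retained components. We determine how small this bias can be for continuous densities bounded above and away from zero, for every $1\le K\le d-2$. Suppose that one input depends on two others with strength $\varepsilon$ over a common part of its range, and that the three bivariate densities lie in a Hölder ball of smoothness $s$. Then the smallest possible bias is of order exactly $\varepsilon^{2+1/(2s)}$. No choice of the higher-order dependence can reduce it further. We also find all the densities without bias. They are the *matching densities*, in which each value of an input selects at most one partner. They include smooth examples in which every pair of inputs is dependent, whereas the analytic ones split into independent blocks of size at most two. Finally, we show that the obstruction applies even if only one main effect of an additive fit has to be correct.

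## 1 Introduction

**Notations.** Throughout, $d\ge3$ and $[d]=\{1,\dots,d\}$. The input $\mathbf X$ has law $P$ and density $p$, and $p_S$ is the density of $\mathbf X_S$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, $\|\cdot\|_\lambda$ for the Lebesgue $L^2$ norm, and $L^2_S$ for the square-integrable functions of $\mathbf X_S$.

The generalized functional ANOVA writes a function as

$$f(\mathbf X)=\sum_{S\subseteq[d]}f_S(\mathbf X_S),$$

where $f_S$ is orthogonal to every function of a strict subset of its variables (Stone, 1994; Hooker, 2007; Chastaing et al., 2012). Ferrere et al. (2026a) give an explicit Riesz basis adapted to this decomposition. They estimate the components by regressing $f$ on the basis elements of order at most $K$, and leave the effect of this truncation open. TreeHFD (Bénard, 2025) also restricts its least-squares problem to low orders by default.

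For independent inputs the components are orthogonal (Hoeffding, 1948), so dropping some of them does not alter the others. Under dependence, least squares targets the best approximation of order $K$. That approximation is the estimand in Stone (1994) and Huang (1998), and Kuskova et al. (2026) use it to define interaction order. It need not equal $\sum_{|S|\le K}f_S$. The minimax theory of Ferrere et al. (2026b) concerns additive targets, for which the two agree.

The closest earlier work concerns exchangeable sequences. Peccati (2004) studied when degenerate symmetric statistics of different orders are orthogonal, and showed that Pólya urns have this property. El-Dakkak and Peccati (2008) classified the binary case, and El-Dakkak et al. (2014) found further examples on larger finite sets. Sariev and Savov (2024) characterized exchangeable measure-valued urns, whose predictive rules are additive. Our results assume no symmetry and are quantitative.

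**Contribution.**

1. Theorem 3.2 bounds the truncation bias from below using only three bivariate marginals. Theorem 3.3 shows that the bound is sharp in every Hölder class.
2. Theorem 3.5 identifies all continuous densities without bias. This is the full extent to which the orthogonality between orders in Ferrere et al. (2026a, Corollary 3.5) survives dependence.
3. Theorem 3.7 proves the obstruction for a single main effect.

## 2 Preliminaries

### 2.1 Generalized Functional ANOVA

We consider continuous positive densities on a compact hyperrectangle. Applying the marginal distribution functions leaves every space $L^2_S$ unchanged, so we use the following normalization.

**Assumption 2.1.** The density $p$ is continuous on $[0,1]^d$, has uniform univariate marginals, and satisfies $\kappa^{-1}\le p\le\kappa$.

Every $p_S$ then obeys the same bounds. Constants $C$ depend only on $(d,\kappa)$ unless stated otherwise.

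Let $\mathcal H_S$ be the set of functions in $L^2_S$ orthogonal to $L^2_T$ for all $T\subsetneq S$. Let $V_S$ be the corresponding space for the uniform law.

**Theorem 2.2** (Chastaing et al., 2012, Lemma 1 and Theorem 1; Ferrere et al., 2026a, Theorem 3.4). *If $\kappa^{-1}\le p\le\kappa$, then $\mathcal H_S=\{u/p_S:u\in V_S\}$, and $L^2_U=\bigoplus_{S\subseteq U}\mathcal H_S$ for every $U\subseteq[d]$. The components satisfy $\sum_S\|f_S\|^2\le C\|f\|^2$.*

### 2.2 Truncated Functional ANOVA

Let $\mathcal A_K=\bigoplus_{|S|\le K}\mathcal H_S$, the space of sums of functions of at most $K$ variables. We compare the orthogonal projection $\Pi_K$ onto $\mathcal A_K$ with the ANOVA truncation $Q_Kf=\sum_{|S|\le K}f_S$.

**Definition 2.3.** The *truncation bias* is

$$\beta_K=\|\Pi_K-Q_K\|_{\rm op}=\sup_{f\notin\mathcal A_K}\frac{\|\Pi_Kf-Q_Kf\|}{\|f-\Pi_Kf\|}.$$

The two expressions agree because $\Pi_K-Q_K$ vanishes on $\mathcal A_K$. Let $\alpha_K$ be the supremum of $|\langle u,v\rangle|$ over unit vectors $u\in\mathcal H_S$ and $v\in\mathcal H_T$ with $|T|\le K<|S|$. Since $(\Pi_K-Q_K)f=\sum_{|S|>K}\Pi_Kf_S$, Theorem 2.2 gives

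$$\alpha_K\le\beta_K\le C\alpha_K.\tag{1}$$

Hierarchical orthogonality gives $\beta_0=\beta_{d-1}=0$. The range of interest is therefore $1\le K\le d-2$.

## 3 Theoretical Characterization

Assumption 2.1 holds throughout this section. The proofs are in Appendix A.

### 3.1 The Lower Bound

We first show that raising the truncation order cannot remove the bias.

**Lemma 3.1 (Comparison of Orders).** *For $1\le K\le d-2$, we have $\beta_1\le C\beta_K$.*

Set $h_{ij}(x_i,x_j)=p_{ij}(x_i,x_j)-1$. This function integrates to zero in each variable. Choose any three inputs and label them $1,2,3$. With maxima over distinct $i,j\in\{1,2,3\}$, define the *strength* and *modulus* of their dependence by

$$\varepsilon=\max_{i,j}\|h_{ij}\|_\infty,\qquad \omega(w)=\max_{i,j}\ \sup_{|x-x'|\le w,\ y}|h_{ij}(x,y)-h_{ij}(x',y)|.$$

Define their *overlap* by

$$\Gamma=\int_{[0,1]^3}h_{12}(x,y)^2\,h_{13}(x,z)^2\,dx\,dy\,dz\ \le\ \varepsilon^4.$$

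The overlap is positive exactly when some value of $X_1$ is informative about both $X_2$ and $X_3$.

> **Theorem 3.2 (Main Theorem).** *For every $\gamma>0$ there exist $c,\eta>0$, depending only on $(d,\kappa,\gamma)$, with the following property. If $\Gamma\ge\gamma\varepsilon^4>0$, and $N\ge1$ is an integer with $\omega(1/N)\le\eta\varepsilon$, then*
> $$\beta_K\ \ge\ c\,\frac{\varepsilon^2}{\sqrt N}\qquad\text{for every }1\le K\le d-2.$$

Such an $N$ always exists, by uniform continuity.

The mechanism is as follows. A small bias makes the conditional densities nearly additive in the conditioning variables. The canonical variables of $(X_1,X_2)$ given $X_3=z$ then barely depend on $z$. A continuous centered function has a zero, and evaluating the resulting identities near such zeros shows that the canonical variables are nearly uncorrelated with every function of $X_3$. This forces the overlap to be small. Localizing to an interval of length $1/N$ costs the factor $\sqrt N$.

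That factor cannot be improved. Fix $s>0$, $\kappa>1$ and $\gamma\in(0,1)$. Let $\mathcal P_s(\varepsilon,L)$ be the set of densities satisfying Assumption 2.1 with strength $\varepsilon$, overlap at least $\gamma\varepsilon^4$, and Hölder norms $\|h_{ij}\|_{C^s}\le L$ for $1\le i<j\le3$.

**Theorem 3.3 (Sharp Rate).** *There is $c_0>0$ such that, for $0<\varepsilon\le c_0\min(1,L)$ and $1\le K\le d-2$,*

$$\inf_{p\in\mathcal P_s(\varepsilon,L)}\beta_K\ \asymp\ \varepsilon^{2+\frac1{2s}}\,L^{-\frac1{2s}}.$$

*All constants depend only on $(d,\kappa,\gamma,s)$.*

In a Lipschitz ball, the rate is $\varepsilon^{5/2}$.

### 3.2 The Unbiased Setting

The *zone* of input $i$ toward input $j$ is the open set

$$Z_{ij}=\{x\in[0,1]:h_{ij}(x,\cdot)\not\equiv0\}.$$

**Definition 3.4.** We call $p$ a *matching density* if

$$p(\mathbf x)=\prod_{i<j}\bigl(1+h_{ij}(x_i,x_j)\bigr)\qquad\text{and}\qquad Z_{ij}\cap Z_{ik}=\emptyset\ \text{ for all distinct }i,j,k.$$

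Each value of an input thus selects at most one partner, and only inputs that select each other contribute a factor different from one.

**Theorem 3.5 (Classification).** *The following are equivalent.*

1. *$\beta_K=0$ for some $1\le K\le d-2$.*
2. *$\mathcal H_S\perp\mathcal H_T$ whenever $|S|\ne|T|$; equivalently, $\beta_K=0$ for all $K$.*
3. *$p$ is a matching density.*

*Moreover, any continuous functions $h_{ij}>-1$ that integrate to zero in each variable and have disjoint zones define a matching density.*

**Corollary 3.6 (Analytic Densities).** *Suppose the $h_{ij}$ are real-analytic and $1\le K\le d-2$. Then $\beta_K=0$ if and only if the inputs split into independent blocks of size at most two.*

Indeed, each zone is then empty or dense. In the analytic case, the independent-pairs model of Chastaing et al. (2012) is therefore the only unbiased one.

### 3.3 The Single-Feature Setting

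One may care only about the curve that an additive fit assigns to one input. This already forces the same structure on that input.

**Theorem 3.7 (One Main Effect).** *Fix $i\in[d]$, and suppose that $(\Pi_1f)_{\{i\}}=f_{\{i\}}$ for every $f\in L^2(P)$. Then the zones $Z_{ij}$, $j\ne i$, are pairwise disjoint, and the conditional density of $X_i$ given all other inputs is $1+\sum_{j\ne i}h_{ij}$.*

## 4 Consequences for Estimation

Let $\widehat f$ be any estimator with values in $\mathcal A_K$. This covers the estimator of Ferrere et al. (2026a, Section 4.2), whatever its polynomial degree and clipped density estimates. By Pythagoras, its excess reconstruction error is

$$\mathcal E(\widehat f):=\|f-\widehat f\|^2-\|f-\Pi_Kf\|^2=\|\widehat f-\Pi_Kf\|^2.$$

Hence, for every sample,

$$\Bigl\|\widehat f-\sum_{|S|\le K}f_S\Bigr\|+\mathcal E(\widehat f)^{1/2}\ \ge\ \|(\Pi_K-Q_K)f\|.$$

Suppose that $1\le K\le d-2$ and that $p$ is not a matching density. The right side is then positive for all $f$ outside a proper closed subspace. For such $f$, no estimator of order $K$ can both reach the best reconstruction error and be consistent for the components.

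## 5 Analytical Cases

**All pairs dependent, without bias.** For each $i$, choose nonzero smooth centered functions $b_{ij}$, $j\ne i$, with disjoint supports and $|b_{ij}|<1$. Then

$$p(\mathbf x)=\prod_{i<j}\bigl(1+b_{ij}(x_i)b_{ji}(x_j)\bigr)$$

is a $C^\infty$ matching density. No two inputs are independent, yet components of different orders are orthogonal.

**The extremal family.** For a centered function $\sigma:[0,1]\to[-1,1]$ and $0<\varepsilon\le1/2$, write $\sigma_i=\sigma(x_i)$ and set

$$p(\mathbf x)=1+\varepsilon(\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3).\tag{2}$$

- With $\sigma(x)=2x-1$, this is the analytical example of Ferrere et al. (2026a). Here $\Gamma=\varepsilon^4/45$ and $\omega(w)\le2\varepsilon w$, so $\beta_1\ge c\varepsilon^2$. Their experiment uses $K=2=d-1$, where there is no bias.
- With $\sigma$ a smoothed sign function, it attains the rate of Theorem 3.3.
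- With $\sigma(x)=\operatorname{sign}(x-1/2)$, all $\beta_K$ vanish although $\Gamma=\varepsilon^4$ (Appendix A.3). Continuity therefore cannot be dropped from Theorem 3.5.

## 6 Discussion

**Conclusion.** At orders $1\le K\le d-2$, truncated least squares targets the generalized ANOVA of every function exactly for matching densities. When dependences overlap, the least possible bias under $C^s$ smoothness has order $\varepsilon^{2+1/(2s)}$.

**Limitations & Future Work.** The bias is a worst case over $f$, and it vanishes on functions of order at most $K$. Our results do not exclude consistent estimators that give up optimal reconstruction. The constants of Theorem 3.2 deteriorate quickly as $\gamma\to0$, and we do not know their optimal dependence on $\gamma$. Theorem 3.7 is only a necessary condition, and its analogue for main effects of a fit with $K\ge2$ is left open.

## A Proofs

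Write $\mathcal A_K^U=\bigoplus_{S\subseteq U,\,|S|\le K}\mathcal H_S$. Let $L_0^2$ be the space of centered functions in $L^2[0,1]$, with the Lebesgue inner product. On it define

$$T_{ij}g(x)=\int h_{ij}(x,y)g(y)\,dy=\mathbb E[g(X_j)\mid X_i=x].$$

These operators are contractions, and $T_{ij}^*=T_{ji}$. Their spectral analysis and the normal equations of additive regression are classical tools (Lancaster, 1958; Breiman and Friedman, 1985).

### A.1 Proof of Lemma 3.1

**Step 1.** For every $U\subseteq[d]$ and $v\in\mathcal A_K$,

$$\operatorname{dist}\bigl(\mathbb E[v\mid\mathbf X_U],\,\mathcal A_K^U\bigr)\le C\beta_K\|v\|.\tag{3}$$

To see this, put $W=\mathbb E[v\mid\mathbf X_U]$ and $r=W-Q_KW$. Then $Q_KW\in\mathcal A_K^U$, $r\in L^2_U$ and $Q_Kr=0$. Therefore

$$\|r\|^2=\langle r,v-Q_KW\rangle=\langle(\Pi_K-Q_K)r,\,v-Q_KW\rangle\le C\beta_K\|r\|\|v\|.$$

**Step 2.** Fix $k$, and let $U=[d]\setminus\{k\}$ and $G=\mathbb E[g(X_k)\mid\mathbf X_U]$. We claim that

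$$\operatorname{dist}(G,\mathcal A_1^U)\le C\beta_K\|g\|.\tag{4}$$

Let $D_S=\prod_{i\in S}(I-\int dx_i)$. Given distinct $i,j\in U$, choose $B\subseteq U\setminus\{i,j\}$ of size $K-1$, which is possible because $K\le d-2$. Set $u_n=\prod_{b\in B}\operatorname{sign}\sin(2\pi nx_b)$.

Apply (3) to $v=u_n\,g(x_k)$. Since $D_{B\cup\{i,j\}}$ annihilates $\mathcal A_K$, we obtain

$$\|D_B(u_nD_{\{i,j\}}G)\|_\lambda\le C\beta_K\|g\|.$$

For square-integrable $H$ and $b\in B$, we have $\int u_nH\,dx_b\to0$ in $L^2$, by weak convergence and dominated convergence. As $|u_n|=1$ almost everywhere, the left side above tends to $\|D_{\{i,j\}}G\|_\lambda$.

By the classical ANOVA, the squared Lebesgue distance from $G$ to $\mathcal A_1^U$ is at most $\sum_{i<j}\|D_{\{i,j\}}G\|_\lambda^2$. This proves (4).

**Step 3.** Let $u\in\mathcal H_S$ with $|S|\ge2$, and let $a=\Pi_1u$ have main effects $a_k$. Since $a\perp\mathcal A_1^S$, we have $\|a\|\le\sum_{k\notin S}\|a_k\|$.

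Fix $k\notin S$ and $U=[d]\setminus\{k\}$. Let $r$ be the residual of $a$ after orthogonal projection onto $\mathcal A_1^U$. Then $r-a_k\in\mathcal A_1^U$, so $\|a_k\|\le C\|r\|$ by Theorem 2.2. Also $\mathbb E[r\mid\mathbf X_U]\perp\mathcal A_1^U$, so (4) with $g=a_k$ gives $\|\mathbb E[r\mid\mathbf X_U]\|\le C\beta_K\|r\|$. Since $u\in L^2_U$,

$$\|r\|^2=\langle a,r\rangle=\langle u,r\rangle=\langle u,\mathbb E[r\mid\mathbf X_U]\rangle\le C\beta_K\|u\|\|r\|.$$

Thus $\|\Pi_1u\|\le C\beta_K\|u\|$, and (1) concludes. ∎

### A.2 Proof of Theorem 3.2

By Lemma 3.1, it suffices to bound $\beta:=\beta_1$. Let $\eta,\theta\in(0,1)$, to be fixed at the end, and assume $\omega(1/N)\le\eta\varepsilon$. Subscripts on constants show their dependence on these two parameters. Divide $[0,1]$ into $N$ closed *cells* of length $1/N$. Note that $\varepsilon\le\kappa$.

For $\{i,j,k\}=\{1,2,3\}$ and $g\in L_0^2$, write the projection of $g(X_j)$ onto $\mathcal A_1^{\{i,k\}}$ as $A_{ij}g(X_i)+A_{kj}g(X_k)$, with both terms centered. The normal equations and (3) give

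$$T_{ij}=A_{ij}+T_{ik}A_{kj},\tag{5}$$

$$\bigl\|\mathbb E[g(X_j)\mid X_i,X_k]-A_{ij}g(X_i)-A_{kj}g(X_k)\bigr\|\le C\beta\|g\|.\tag{6}$$

Let $\tau$ be the largest of the six Hilbert–Schmidt norms $\|T_{ik}A_{kj}\|_{\rm HS}$. We will prove

$$\Gamma\le C\varepsilon^2\bigl(\tau+\beta\sqrt N+\eta\varepsilon^2\bigr),\tag{7}$$

$$\tau\le C\theta\varepsilon^2+C_\theta\,\eta\varepsilon^2+C_{\theta,\eta}\,\beta\sqrt N.\tag{8}$$

Together they give

$$\gamma\varepsilon^2\le(C\theta+C_\theta\eta)\varepsilon^2+C_{\theta,\eta}\beta\sqrt N.$$

Choosing first $\theta$ and then $\eta$ so that $C\theta+C_\theta\eta\le\gamma/2$ proves the theorem.

**Step 1: proof of (7).** Define

$$\Delta_1=p_{123}-p_{23}(1+h_{12}+h_{13}),\qquad \Delta_2=p_{123}-p_{13}(1+h_{12}+h_{23}).$$

We have $\int\Delta_1\,dx_1=0$. For $g\in L_0^2$,

$$\int\Delta_1\,g(x_1)\,dx_1=p_{23}\bigl(\mathbb E[g(X_1)\mid x_2,x_3]-T_{21}g(x_2)-T_{31}g(x_3)\bigr).$$

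By (5) and (6), its Lebesgue norm is at most

$$C\bigl(\beta\|g\|+\|T_{23}A_{31}g\|+\|T_{32}A_{21}g\|\bigr).$$

Let $\mathsf P$ average over products of three cells. Summing squares over an orthonormal basis of the centered functions that are constant on cells gives

$$\|\mathsf P\Delta_1\|_\lambda\le C(\beta\sqrt N+\tau).$$

The same bound holds for $\Delta_2$. Now $\Delta_1-\Delta_2=h_{12}(h_{13}-h_{23})$ oscillates by at most $C\eta\varepsilon^2$ on each product of cells. Hence

$$\|h_{12}(h_{13}-h_{23})\|_\lambda\le C(\beta\sqrt N+\tau+\eta\varepsilon^2).$$

The kernel of $T_{13}T_{32}$ is $\int h_{13}h_{23}\,dx_3$, and (5) gives $\|T_{13}T_{32}\|_{\rm HS}\le2\tau$. Therefore

$$\Gamma=\int h_{12}^2h_{13}h_{23}+\int h_{12}h_{13}\cdot h_{12}(h_{13}-h_{23})\le2\varepsilon^2\tau+\varepsilon^2\|h_{12}(h_{13}-h_{23})\|_\lambda,$$

which proves (7).

The remaining steps do not use $\Gamma$. By symmetry, it suffices to prove (8) for $\|T_{31}A_{12}\|_{\rm HS}$.

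**Step 2: conditional covariances.** Put $\phi_z=p_{13}(\cdot,z)$. For $f\in L_0^2$, set

$$m_z(f)=T_{31}f(z),\qquad\Sigma_zf=\phi_z\,(f-m_z(f)).$$

Then $\Sigma_z$ acts on $L_0^2$, and $\langle\Sigma_zf,f'\rangle=\operatorname{Cov}(f(X_1),f'(X_1)\mid X_3=z)$. The bounds on $\phi_z$ give

$$\kappa^{-1}I\le\Sigma_z\le\kappa I,\qquad\|\Sigma_z-I\|_{\rm op}\le C\varepsilon.$$

The average $\Sigma=\int\Sigma_z\,dz=I-T_{13}T_{31}$ satisfies $\kappa^{-1}I\le\Sigma\le I$. Define $\Sigma'_z$ and $\Sigma'$ in the same way for $X_2$.

With $G=T_{12}-T_{13}T_{32}$, the equations (5) yield

$$A_{12}=\Sigma^{-1}G,\qquad A_{21}=\Sigma'^{-1}G^*,\qquad\|G\|_{\rm HS}\le2\varepsilon.$$

By (6) and the conditional Cauchy–Schwarz inequality, both $\langle\Sigma'_zA_{21}f,g\rangle$ and $\langle\Sigma_zf,A_{12}g\rangle$ lie within $C\beta\|f\|\|g\|$ of $\operatorname{Cov}(f(X_1),g(X_2)\mid X_3=z)$ in $L^2(dz)$.

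Take $g=A_{21}f'$ and put $B=A_{12}A_{21}$. Since $\langle\Sigma'_zA_{21}f,A_{21}f'\rangle$ is symmetric in $f$ and $f'$, we get

$$\bigl\|\langle\Sigma_zf,Bf'\rangle-\langle\Sigma_zBf,f'\rangle\bigr\|_{L^2(dz)}\le C\beta\varepsilon\|f\|\|f'\|.\tag{9}$$

**Step 3: reduction to finite dimension.** The operator $B=\Sigma^{-1}G\Sigma'^{-1}G^*$ is self-adjoint and nonnegative for the inner product $[f,f']=\langle\Sigma f,f'\rangle$. Its trace is at most $4\kappa^2\varepsilon^2$. Let $(e_n)$ be a $[\cdot,\cdot]$-orthonormal eigenbasis, with eigenvalues $\mu_n$.

At most $\nu=\lceil4\kappa^2/\theta^2\rceil$ eigenvalues are at least $\theta^2\varepsilon^2$. So $[\theta^2\varepsilon^2,2\theta^2\varepsilon^2]$ contains an open interval of length $\theta^2\varepsilon^2/(\nu+1)$ with no eigenvalue. Let $F$ be spanned by the eigenvectors above this gap, so that $\dim F\le\nu$. Let $F'$ be its $[\cdot,\cdot]$-orthogonal complement.

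Since $\Sigma'\le I$, we have $A_{12}A_{12}^*\le B\Sigma^{-1}=\sum_n\mu_n\,e_n\otimes e_n$. Moreover,

$$\sum_n\|T_{31}e_n\|^2=\operatorname{tr}(T_{31}\Sigma^{-1}T_{13})\le\kappa\varepsilon^2.$$

Consequently,

$$\|T_{31}A_{12}\|_{\rm HS}^2\le\sum_n\mu_n\|T_{31}e_n\|^2\le C\theta^2\varepsilon^4+C\varepsilon^2\sum_{e_n\in F}\|T_{31}e_n\|^2.\tag{10}$$

If $F=\{0\}$, this proves (8). Assume from now on that $F\ne\{0\}$.

Every function $T_{ij}u$ is continuous, is bounded by $\varepsilon\|u\|$, and oscillates by at most $\eta\varepsilon\|u\|$ on a cell. For $e_n\in F$, we have

$$\Sigma e_n=\mu_n^{-1}GA_{21}e_n,\qquad e_n=\Sigma e_n+T_{13}T_{31}e_n.$$

It follows that, for $f\in F$ and every cell $J$, the function $\Sigma f$ is continuous and

$$\|f\|_\infty+\|\Sigma f\|_\infty\le C_\theta\|f\|,\qquad\operatorname{osc}_J(\Sigma f)\le C_\theta\eta\|f\|.\tag{11}$$

**Step 4: a bounded number of test cells.** Take an $\eta$-net of the unit sphere of $F$ with at most $(3/\eta)^\nu$ points. For each net point $f$, the function $\Sigma f$ is continuous and centered, so it has a zero. Select a cell containing one. Let $\mathcal J$ be the family of selected cells. Its size is bounded independently of $N$, and (11) shows that

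$$\text{for every }f\in F\text{ there is }J\in\mathcal J\text{ with }\sup_J|\Sigma f|\le C_\theta\eta\|f\|.\tag{12}$$

Define $\Lambda_z:F\to F$ by $[\Lambda_zf,f']=\langle\Sigma_zf,f'\rangle$ for all $f'\in F$. Its norm is at most $C$. Put

$$r_z(f)=\Sigma_zf-\Sigma\Lambda_zf\in L_0^2.$$

If $\chi\in L_0^2$ has component $\chi'$ in $F'$, then $\langle r_z(f),\chi\rangle=\langle\Sigma_zf,\chi'\rangle$.

For $e_n\in F$, the spectral gap gives $f'\in F'$ with $(B-\mu_n)f'=\chi'$ and $\|f'\|\le C_\theta\varepsilon^{-2}\|\chi\|$. Applying (9) to $e_n$ and $f'$ gives

$$\|\langle r_z(e_n),\chi\rangle\|_{L^2(dz)}\le C_\theta\,\beta\varepsilon^{-1}\|\chi\|.$$

Use this with $\chi=N\mathbf 1_J-1$, whose norm is at most $\sqrt N$, and sum over $J\in\mathcal J$ and $e_n\in F$. The function

$$\rho(z)=\max_{J\in\mathcal J}\ \sup_{f\in F,\ \|f\|\le1}\Bigl|N\int_Jr_z(f)\Bigr|$$

then satisfies

$$\|\rho\|_{L^2(dz)}\le C_{\theta,\eta}\,\beta\sqrt N/\varepsilon.\tag{13}$$

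**Step 5: evaluation near a zero.** Fix $z,z'$. Choose a basis of $F$ that is orthonormal for $\langle\Sigma_{z'}\cdot,\cdot\rangle$ and orthogonal for $\langle\Sigma_z\cdot,\cdot\rangle$. Each basis vector $v$ has $\|v\|\le C$ and satisfies $\Lambda_zv=\ell\,\Lambda_{z'}v$, where

$$|\ell-1|=|\langle(\Sigma_z-\Sigma_{z'})v,v\rangle|\le C\varepsilon.$$

With $u=\Sigma\Lambda_{z'}v$, we thus have

$$\phi_z\,(v-m_z(v))=\ell u+r_z(v),\qquad\phi_{z'}\,(v-m_{z'}(v))=u+r_{z'}(v).$$

By (12), choose $J\in\mathcal J$ on which $|u|\le C_\theta\eta$, and fix $x_0\in J$. On $J$, replacing $\phi_z$ and $\phi_{z'}$ by their values at $x_0$ changes the left sides by at most $C_\theta\eta\varepsilon$, by (11).

Average the two identities over $J$, divide by $\phi_z(x_0)$ and $\phi_{z'}(x_0)$ respectively, and subtract. The average of $v$ cancels, leaving

$$|m_z(v)-m_{z'}(v)|\le\Bigl|\frac{\ell}{\phi_z(x_0)}-\frac1{\phi_{z'}(x_0)}\Bigr|\sup_J|u|+C_\theta\bigl(\eta\varepsilon+\rho(z)+\rho(z')\bigr).$$

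The factor in front of $\sup_J|u|$ is at most $C\varepsilon$. Each $e_n\in F$ is a combination of at most $\nu$ such vectors $v$, with bounded coefficients. Hence, for all $z,z'$,

$$|m_z(e_n)-m_{z'}(e_n)|\le C_\theta\bigl(\eta\varepsilon+\rho(z)+\rho(z')\bigr).$$

The function $z\mapsto m_z(e_n)=T_{31}e_n(z)$ is centered. Squaring, integrating in $(z,z')$ and using (13) gives

$$\|T_{31}e_n\|\le C_\theta\eta\varepsilon+C_{\theta,\eta}\,\beta\sqrt N/\varepsilon.$$

Inserting this in (10) proves (8). ∎

### A.3 Proof of Theorem 3.3

Constants here may also depend on $s$ and $\gamma$.

**Lower bound.** For $s\le1$, we have $\omega(w)\le Lw^s$. For $s>1$, the interpolation inequality

$$\|\nabla h\|_\infty\le C\|h\|_\infty^{1-1/s}\|h\|_{C^s}^{1/s}$$

(Hörmander, 1976, Appendix A) gives $\omega(w)\le C\varepsilon(L/\varepsilon)^{1/s}w$. In both cases, Theorem 3.2 applies with some $N\le C(L/\varepsilon)^{1/s}$.

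**Upper bound.** Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ equal to $1$ on $[1/2,\infty)$. In (2), take

$$\sigma(x)=\psi\bigl((x-1/2)/w\bigr),\qquad0<w<1.$$

Then $h_{ij}=\varepsilon\sigma_i\sigma_j$ for $1\le i<j\le3$, the strength is $\varepsilon$, and

$$1-\varepsilon\le p\le1+3\varepsilon,\qquad\Gamma\ge(1-w)^3\varepsilon^4,\qquad\|h_{ij}\|_{C^s}\le C_1\varepsilon w^{-s}.$$

Set $w=(C_1\varepsilon/L)^{1/s}$. If $c_0$ is small enough, then $p\in\mathcal P_s(\varepsilon,L)$.

The conditional density of $X_1$ given $(X_2,X_3)$ is

$$1+\frac{\varepsilon\sigma_1(\sigma_2+\sigma_3)}{1+\varepsilon}+\frac{\varepsilon^2\sigma_1(\sigma_2+\sigma_3)(1-\sigma_2\sigma_3)}{(1+\varepsilon)(1+\varepsilon\sigma_2\sigma_3)}.$$

The first two terms are additive in $(x_2,x_3)$. The last is $O(\varepsilon^2)$ and vanishes when $\sigma_2,\sigma_3\in\{-1,1\}$, hence outside a set of $(x_2,x_3)$ of measure at most $2w$. It follows that

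$$|\langle u,g\rangle|\le C\varepsilon^2\sqrt w\,\|u\|\|g\|\qquad(u\in\mathcal H_{\{2,3\}},\ g\in\mathcal H_{\{1\}}),\tag{14}$$

and likewise after permuting the three inputs.

The other inputs are independent and uniform, so $\mathcal H_S=\mathcal H_{S\cap[3]}\otimes V_{S\setminus[3]}$. Let $|S|\ne|T|$. Then $\mathcal H_S\perp\mathcal H_T$ unless $S$ and $T$ agree outside $[3]$ and meet $[3]$ in a pair and its complementary singleton. In that case the bound (14) persists, because tensoring with an identity preserves operator norms. By (1),

$$\beta_K\le C\varepsilon^2\sqrt w\le C\varepsilon^2(\varepsilon/L)^{1/(2s)}.$$

For $\sigma(x)=\operatorname{sign}(x-1/2)$, the last term of the conditional density vanishes almost everywhere. The same argument then gives $\beta_K=0$. ∎

### A.4 Proof of Theorem 3.5

Statement 2 implies statement 1 by (1).

**1 implies 3.** Lemma 3.1 gives $\beta_1=0$. If $Z_{ij}$ and $Z_{ik}$ intersected, the overlap of these three inputs would be positive. Theorem 3.2 with $\gamma=\Gamma/\varepsilon^4$ would then give $\beta_1>0$. So the zones are disjoint, and $T_{ij}T_{jk}=0$ for distinct $i,j,k$.

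Let $k\notin S$ and $g\in L_0^2$. By (3), the function

$$\mathbb E[g(X_k)\mid\mathbf X_S]-\sum_{j\in S}T_{jk}g(X_j)$$

belongs to $\mathcal A_1^S$. For $i\in S$, its conditional expectation given $X_i$ is $-\sum_{j\in S\setminus\{i\}}T_{ij}T_{jk}g=0$. It is therefore also orthogonal to $\mathcal A_1^S$, so it vanishes. Using the disjointness of the zones of input $k$, we obtain

$$\frac{p_{S\cup\{k\}}}{p_S}=1+\sum_{j\in S}h_{jk}=\prod_{j\in S}(1+h_{jk}).\tag{15}$$

The chain rule gives the product formula for $p$.

**The construction, and 3 implies 2.** Take any family $h_{ij}$ as in the last sentence of the theorem. The second equality in (15) holds, and its two sides integrate to one in $x_k$. Integrating out variables one at a time shows that $p=\prod_{i<j}(1+h_{ij})$ is a density with marginals

$$p_S=\prod_{i<j,\ i,j\in S}(1+h_{ij}).$$

So it is a matching density, and all of (15) holds.

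Let $v\in L^2_T$ and $|T|<|S|$. Then

$$\mathbb E[v\mid\mathbf X_S]=\int v\,\frac{p_{S\cup T}}{p_S}\,d\mathbf x_{T\setminus S}.$$

By (15), the ratio is a product of $|T\setminus S|$ factors, each additive in $\mathbf x_S$. After expansion, every term of the integral depends on at most $|T\cap S|+|T\setminus S|=|T|$ variables of $S$. Each term is thus orthogonal to $\mathcal H_S$, and so is $v$. ∎

### A.5 Proof of Theorem 3.7

Take $i=1$ and $U=[d]\setminus\{1\}$.

**Step 1: the conditional density is additive.** For $g\in L_0^2$, let $Rg$ be the residual of $g(X_1)$ after orthogonal projection onto $\mathcal A_1^U$. If $u\in\mathcal H_S$ with $|S|\ge2$, the hypothesis says that $\Pi_1u\in\mathcal A_1^U$. Hence

$$Rg\perp\mathcal H_S\qquad\text{for all }|S|\ge2.\tag{16}$$

Taking $S\subseteq U$ shows that $Rg\perp L^2_U$. So $Rg=g-\mathbb E[g\mid\mathbf X_U]$, and this conditional expectation is additive for every $g$. By continuity,

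$$q:=\frac p{p_U}=1+\sum_{j\in U}a_j(x_1,x_j),$$

where the $a_j$ are continuous and centered in each variable. Conditioning on $X_j$ gives

$$h_{1j}(x,\cdot)=a_j(x,\cdot)+\sum_{k\in U\setminus\{j\}}T_{jk}a_k(x,\cdot).\tag{17}$$

Define the open sets $O_j=\{x:a_j(x,\cdot)\not\equiv0\}$.

**Step 2: for $k\ne j$, the map $x\mapsto h_{1j}(x,\cdot)$ is locally constant on $O_k$.** Put $\phi_y=p_{1j}(\cdot,y)$. On $L_0^2$, define the positive invertible operator

$$M_yu=u/\phi_y-\int u/\phi_y.$$

Let $C_y$ be the nonnegative operator with continuous kernel

$$C_y(x,x')=\operatorname{Cov}\bigl(q(x,\mathbf X_U),\,q(x',\mathbf X_U)\mid X_j=y\bigr).$$

Bayes' formula gives

$$\mathbb E[Rg\mid X_1=x,X_j=y]=g(x)-\int g\phi_y-\frac{C_yg(x)}{\phi_y(x)}.$$

This function is additive, by (16) with $S=\{1,j\}$. Centering it in $x$ shows that $B:=M_yC_y$ does not depend on $y$.

The adjoint $B^*=C_yM_y$ is similar to the compact nonnegative operator $M_y^{1/2}C_yM_y^{1/2}$. Its eigenspaces $F_\mu$, $\mu>0$, are finite-dimensional, consist of continuous functions, and span a dense subspace of the range of $C_y$. Since $M_yB^*=BM_y$, we have $M_yF_\mu=\ker(B-\mu)$ for all $y$.

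For any $y,y'$, the operator $M_{y'}^{-1}M_y$ therefore preserves $F_\mu$. It is self-adjoint for $\langle M_{y'}\cdot,\cdot\rangle$, so $F_\mu$ has a basis of its eigenvectors. For such an eigenvector $v$, with eigenvalue $\ell$, the function

$$(1/\phi_y-\ell/\phi_{y'})\,v$$

is constant. As $v$ is continuous and centered, it has a zero, so the constant is $0$.

Thus $\phi_{y'}/\phi_y$ takes finitely many values on the open set $\Omega_\mu=\bigcup_{v\in F_\mu}\{v\ne0\}$. It is constant on each connected component of that set. Integrating over $y'$ shows that $\phi_y$ is constant on each component as well.

It remains to check that $O_k\subseteq\bigcup_\mu\Omega_\mu$. If $x$ lies outside this union, then

$$\langle C_y(x,\cdot),M_yv\rangle=\mu v(x)=0\qquad\text{for all }v\in F_\mu,\ \mu>0.$$

By continuity of the kernel, $C_y(x,\cdot)$ lies in the closure of the range of $C_y$. Positivity of $M_y$ then forces $C_y(x,\cdot)=0$. But $C_y(x,x)>0$ on $O_k$, because there $q(x,\cdot)$ varies with $x_k$. This proves the inclusion.

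**Step 3: conclusion.** Suppose $I$ is a connected component of $O_j\cap O_k$, with $j\ne k$. Every $l\in U$ differs from $j$ or from $k$. By Step 2, all the functions $h_{1l}(x,\cdot)$ are constant in $x\in I$.

An additive function is determined by its conditional expectations given the single inputs. Hence $q(x,\cdot)$ is constant in $x\in I$, and so are the nonzero functions $a_j(x,\cdot)$ and $a_k(x,\cdot)$. By continuity, $I$ is closed as well as open, so $I=[0,1]$. This contradicts $\int a_j\,dx=0$. The sets $O_j$ are therefore disjoint.

Now (17) gives $h_{1j}=a_j$ outside $\bigcup_{k\ne j}O_k$. On a component $I$ of $O_k$ with $k\ne j$, it gives $h_{1j}(x,\cdot)=T_{jk}a_k(x,\cdot)$, which is constant in $x$ by Step 2. If $I=[0,1]$, this constant is zero by centering. Otherwise $a_k(x,\cdot)$ vanishes at an endpoint of $I$, and the constant is again zero.

So $h_{1j}=a_j$ everywhere and $Z_{1j}=O_j$, which proves both assertions. ∎
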